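# THE LINEAR PROBE IS NOT THE LIMIT: AN EXACT LENGTH–VOCABULARY FRONTIER FOR TEXT PROMPTS AT EVERY HERMITE DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A text prompt can fall short because it has too few positions or too few tokens to choose from. In the coupled Gaussian attention model with latent dimension $r$ and $V$ tokens, the optimal risk was known for odd single-index targets, $\log V=O(\sqrt r)$ and a length allowance of $2r^2V$. The best prompt there acts as a slope-capped linear probe. We determine the limiting optimal risk for every square-integrable target of finitely many directions, at all growth rates of the vocabulary $V\to\infty$ and the length $L\to\infty$. The linear probe is the first step of a staircase: all polynomials of degree $m$ can be fitted exactly when $\min\{L,\log V\}\gg(r/\log V)^m$. On every step we give a variational formula for the risk. For a single-index target, $\log V\sim s\,r^{m/(m+1)}$ and long prompts, the $m$-th Hermite coefficient is capped at $(2s)^{(m+1)/2}/(2^m\sqrt{m!})$. The length needed to reach this frontier is $L\gg\log V$. In the previously studied regime, this replaces a sufficient length exponential in $\sqrt r$ by the necessary and sufficient condition $L\gg\sqrt r$.

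## 1 INTRODUCTION

Someone whose best text prompt is inadequate can ask for a longer prompt or for a richer vocabulary. Anonymous (2026) made this choice precise for one random attention head. If $\log V/\sqrt r\to s<\infty$ and the target $f$ is odd, with first Hermite coefficient $f_1$, the optimal risk tends to
$$\|f\|^2-f_1^2+(|f_1|-s)_+^2, \tag{1}$$
and length $\lceil2r^2V\rceil$ suffices. That theorem excludes $s=\infty$, does not claim that its length is optimal, and leaves open whether the constant part of a target can be attained.

We settle these points by answering three questions.

- **What a larger vocabulary buys** (Corollary 2). Hermite degree $m$ enters at $\log V\asymp r^{m/(m+1)}$, with a cap set by a Chebyshev polynomial. No parity assumption is needed.
- **How long the prompt must be** (Proposition 4). At each such scale, the unrestricted optimum is reached if and only if $L/\log V\to\infty$.
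- **What happens when both resources bind** (Theorem 1). We compute the limiting risk jointly in $L$ and $V$, including for multi-index targets.

**Contribution.** The main result is one frontier, of which (1) is the degree-one, long-prompt, odd single-index case. Its lower bound rests on two arguments. The first shows that tokens produce a nonlinear noise which no dictionary-adaptive choice of a short prompt can cancel. The second is a change of time showing that greedy selection is optimal at degree one, even though attention weights must sum to at most one.

**Practical takeaway.** Within this model, extra length is useful up to order $\log V$. Below that order, length and vocabulary trade through the product $L(\log V)^m$. Above it, only vocabulary matters.

## 2 RELATED WORK, AND WHAT IT LEAVES OPEN

The closest result is Theorem 1 of Anonymous (2026). We take from that paper the model, its backbone estimates, and the observation that a token's value and task-aligned key lie in a disc of radius about $\sqrt{2\log V}$. A simulation in its Appendix E suggests that lengths of order $\sqrt r$ are relevant, without a theorem.

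Hsu & Lai (2026) prove universality of *soft* prompts for random attention. Wang et al. (2023), Petrov et al. (2024) and Meyer et al. (2025) establish structural and memory limits of prompting. Yu et al. (2026) prove hardness and incompleteness results for hard prompts. These works do not compute an optimal risk in terms of length and vocabulary. Attention over a Gaussian token population is affine (Castin et al., 2025; Boursier & Boyer, 2025); our result measures how far selection from such a population can depart from this.

Polynomial staircases are known for random features with free output weights (Ghorbani et al., 2021; Hu et al., 2024), where degree $m$ needs about $r^m$ features. Here the values are frozen, the weights are a softmax, and a few tokens are selected from a very large pool, so the thresholds differ.

Our constructions borrow two ideas. Choosing one column per section to shrink a residual is the successive-cancellation encoder of sparse regression codes (Venkataramanan et al., 2014; Reeves & Venkataramanan, 2026). Producing polynomials by differencing a smooth ridge function is standard (Pinkus, 1999). The Chebyshev extremal arguments are also classical.

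## 3 THEORY

### 3.1 Setting and the frontier

Appendix A specifies the model, which is unchanged from Anonymous (2026). Token $i$ has a mark $(k_i,s_i,c_i)\in\mathbb R^r\times\mathbb R\times\mathbb R$. Given masses $a_i\ge0$ and a query $Y\sim N(0,I_r)$, the head returns
$$F_a(Y)=\frac{e^{g(Y)}h_0(Y)+\sum_i a_ie^{s_i+k_i^\top Y/\sqrt r}c_i}{e^{g(Y)}+\sum_i a_ie^{s_i+k_i^\top Y/\sqrt r}}.$$
The query attends to itself with logit $g(Y)=Y^\top AY+\xi^\top Y+\gamma$ and value $h_0(Y)=\nu+v^\top Y$. A prompt is *legal* if its masses are integers with sum at most $L$ and every embedding it uses has norm at most $2r$. Masses are chosen after the dictionary and before the query.

Fix $d$ and $f\in L^2(N(0,I_d))$. The target is $f(Z)$ with $Z=U^\top Y$. Here $U\in\mathbb R^{r\times d}$ has orthonormal columns, depends only on the backbone, and satisfies
$$|U^\top\xi|+|U^\top v|\to0\quad\text{in probability.}\tag{2}$$
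Every deterministic $U$ qualifies. So does the direction selected in Anonymous (2026), by its equation (4.7). Write
$$\mathcal R^*=\inf_{a\text{ legal}}\mathbb E_Y\big(F_a(Y)-f(Z)\big)^2 .$$
The Hermite coefficients of $f$ are the symmetric tensors $f_k$ with $\mathbb Ef(Z+z)=\sum_k\langle f_k,z^{\otimes k}\rangle/\sqrt{k!}$. Thus $\|f\|^2=\sum_k|f_k|^2$. Put
$$R=\sqrt{2\log V},\qquad \epsilon=R/\sqrt r,\qquad \kappa=e-2 .$$

The frontier involves a vocabulary budget $\lambda\in[0,\infty]$ and a length budget $\ell\in[0,\infty]$. Let $\mathcal M_m$ consist of the finitely supported signed measures on the open unit ball of $\mathbb R^d$ that annihilate all polynomials of degree below $m$. With $\|\mu\|$ the total variation, define
$$M(\mu)=\frac1{\sqrt{m!}}\int y^{\otimes m}d\mu,\qquad W(\mu)=\int\frac{d|\mu|(y)}{\sqrt{1-|y|^2}},$$
$$\Lambda_m^\circ(\lambda,\ell)=\inf\Big\{|f_m-M(\mu)|^2+\frac{\kappa\|\mu\|^2}{\ell}:\ \mu\in\mathcal M_m,\ W(\mu)\le\lambda\Big\}.\tag{3}$$
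For $\ell=0$ the value is $|f_m|^2$. We set $\Lambda_m=\Lambda_m^\circ$ for $m\ge2$.

Degree one has its own formula. A *control* consists of a finite time $T\ge0$ and step functions $b>0$ and $x\in(-1,1)$ on $[0,T]$. Its residual and its load are
$$Q(t)=|f_1|^2\exp\int_0^t(b^2-2bx),\qquad W=\int_0^T\frac{b\sqrt Q}{\sqrt{1-x^2}}.$$
Define
$$\Lambda_1(\lambda,\ell)=\inf\Big\{Q(T)+\kappa\int_0^Tb^2Q:\ T\le\ell,\ W\le\lambda\Big\}.\tag{4}$$

**Theorem 1 (Length–vocabulary frontier).** *Let $r\to\infty$, $V\to\infty$ and $L\to\infty$, with $L=\infty$ allowed.*

*(i) Suppose that for some $m\ge1$*
$$\min\{R^2,L\}\,\epsilon^{2m-2}\to\infty,\qquad R\epsilon^m\to\lambda,\qquad L\epsilon^{2m}\to\ell,$$
*where $\lambda,\ell\in[0,\infty]$ are not both infinite. Then, in probability over the backbone and dictionary,*
$$\boxed{\ \mathcal R^*\longrightarrow\sum_{k>m}|f_k|^2+\Lambda_m(\lambda,\ell).\ }$$

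*(ii) If $\min\{R^2,L\}\,\epsilon^{2m}\to\infty$ for every $m$, then $\mathcal R^*\to0$ in probability.*

*The limits are the same if arbitrary real masses on at most $L$ tokens are allowed.*

These cases are exhaustive up to subsequences. Pass to a subsequence on which $R\epsilon^m$ and $L\epsilon^{2m}$ converge in $[0,\infty]$ for every $m$, and take the first $m$, if there is one, with a finite limit.

*Proof sketch.* Let $\alpha_i$ be the value of token $i$ times its mean attention weight, and let $y_i=U^\top k_i/R$. After Gaussian smoothing, the response along the task is $\sum_i\alpha_ie^{\epsilon y_i\cdot z}$, up to a bounded constant and a vanishing error. A degree-$m$ response therefore needs $\|\alpha\|_1\gtrsim\epsilon^{-m}$ and cancellation of the lower moments. The vocabulary forces $|c_i|\lesssim R\sqrt{1-|y_i|^2}$, which gives the constraint on $W$.

Each token also adds log-normal noise. Its nonlinear part has variance $(e-2)\alpha_i^2$ and cannot be cancelled. Its linear part can be cancelled at negligible cost when $m\ge2$. When $m=1$, cancelling it competes with fitting the target, which leads to (4). Appendices B and C contain the full proof.

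### 3.2 Closed forms, and the length that is needed

**Corollary 2 (Vocabulary clips, length shrinks).** *Let $d=1$.*

*(a) If $\log V\sim s\,r^{m/(m+1)}$ with $0<s<\infty$, and $L/\log V\to\infty$, then*
$$\mathcal R^*\to\sum_{k>m}f_k^2+\Big(|f_m|-\frac{(2s)^{(m+1)/2}}{2^m\sqrt{m!}}\Big)_+^2 .$$

*(b) For $m\ge2$,*
$$\Lambda_m(\infty,\ell)=f_m^2\Big(1+\frac{\ell}{(e-2)\,4^{m-1}m!}\Big)^{-1}.$$

At $m=1$ the cap in (a) is $s$. For odd $f$ this is (1), and for general $f$ it shows that the constant term is attained. For $f=\tanh$ we have $f_2=0$ and $\sqrt6f_3=\operatorname{Cov}(\operatorname{sech}^2Z,Z^2)<0$. Its linear-probe floor thus persists while $\sqrt r\ll\log V\ll r^{3/4}$ and first drops at $\log V\asymp r^{3/4}$.

**Corollary 3 (Phase diagram).** *Let $\log V=r^{u+o(1)}$ and $L=r^{w+o(1)}$, with $0<u<1$ and $w>0$. If $k_*=\min\{u,w\}/(1-u)$ is not an integer, then $\mathcal R^*\to\sum_{k>k_*}|f_k|^2$. With no length cap and any $V\to\infty$, a non-polynomial target has $\mathcal R^*\to0$ if and only if $\log V\ge r^{1-o(1)}$.*

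**Proposition 4 (The necessary and sufficient length).** *Let $\log V\sim s\,r^{m/(m+1)}$ with $0<s<\infty$, and let $f_m\ne0$. The optimum under the cap $L$ has the same limit as the uncapped optimum if and only if $L/\log V\to\infty$.*

Appendix D derives these three statements.

## 4 DISCUSSION AND LIMITATIONS

The results concern one head with Gaussian weights and embeddings and no positional encoding. They make no prediction about trained tokenizers. The target and the number of its directions are fixed, bounded lengths are outside Theorem 1, and we give no convergence rate. The attaining prompts are found in one pass through the vocabulary, but at the critical scales that vocabulary is superpolynomial in $r$. When both budgets are finite, the frontier is given by the explicit optimization problems (3) and (4), which we have not reduced to elementary functions.

## A COMPLETE MODEL AND BACKBONE REGULARITY

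**The model.** Let $D=r^2$. The backbone matrices $W_Q,W_K,W_V\in\mathbb R^{D\times D}$ have independent $N(0,r^{-2})$ entries. The embeddings $E_1,\dots,E_V$ are independent $N(0,I_D)$ vectors, independent of the backbone.

Let $J=[J_p,J_n]$ list $r+1$ distinct coordinate vectors, the last being $J_n$. The query is embedded as $x(Y)=\sqrt rJ_pY+rJ_n$. An embedding $E$ has score $x(Y)^\top W_Q^\top W_KE/r$ and value $e_D^\top W_VE$. Set
$$B=\begin{bmatrix}J^\top W_Q^\top W_K\\ e_D^\top W_V\end{bmatrix},\qquad\Sigma=BB^\top,\qquad\Theta=BJ .$$
Given the backbone, the marks $(k_i,s_i,c_i)=BE_i$ are independent $N(0,\Sigma)$. Label the row blocks of $\Theta$ by $p,n,c$ and its column blocks by $p,n$. Then
$$A=\operatorname{sym}\Theta_{pp},\quad\xi=\sqrt r(\Theta_{pn}+\Theta_{np}^\top),\quad\gamma=r\Theta_{nn},\quad v=\sqrt r\,\Theta_{cp}^\top,\quad\nu=r\Theta_{cn}.$$

**Regularity.** We use the estimates (4.2)–(4.3) of Anonymous (2026):
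$$\|\Sigma-I\|_{\rm op},\ \|A\|_{\rm op},\ |\operatorname{tr}A|=O_{\Pr}(r^{-1/2}),\qquad|\xi|,\ |v|,\ |\gamma|,\ |\nu|=O_{\Pr}(1).\tag{5}$$
To see them, note that given $W_Q$, the matrix $B$ has the law of $r^{-1}\operatorname{diag}(C_Q^{1/2},1)G$. Here $C_Q=(W_QJ)^\top W_QJ$ and $G$ is a standard Gaussian $(r+2)\times r^2$ matrix. The usual singular-value bounds give the operator norms, and second moments give the rest. For deterministic $U$, rotation invariance gives $\mathbb E(|U^\top\xi|^2+|U^\top v|^2)=O(d/r)$, hence (2).

It suffices to prove the theorem for each deterministic sequence of backbones satisfying (2) and (5) with fixed constants. We fix such a sequence. Then $h_0$ and $e^{\pm g}$ are bounded in every fixed $L^p$ for large $r$. For $e^{\pm g}$, use $\log\mathbb Ee^{tY^\top AY}\le t\operatorname{tr}A+2t^2\|A\|_F^2$, valid when $|t|\|A\|_{\rm op}\le1/4$.

**Notation and three elementary facts.** Function norms refer to $Y$, and constants do not depend on $r$ or on the masses. Put $\bar k_i=k_i/\sqrt r$ and
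$$\phi(t)=e^{t-1/2}-1-t,\qquad\Phi(t)=e^t-1-t.$$

- **(F1)** For unit vectors $\omega,\omega'$, the function $\phi(\omega\cdot Y)$ is orthogonal to affine functions, and $\mathbb E[\phi(\omega\cdot Y)\phi(\omega'\cdot Y)]=\Phi(\omega\cdot\omega')$. Also $\Phi(1)=\kappa$.
- **(F2)** No nonzero polynomial of degree at most $m$ vanishes on the grid $\mathcal G=\{0,\dots,m\}^d/(2m\sqrt d)$. Hence any prescribed moments of degree at most $m$ are realized by a signed measure on $\mathcal G$ that depends linearly on them.
- **(F3)** If $b_1\ge\dots\ge b_n\ge0$ and $t_1+\dots+t_j\le\eta j$ for all $j$, summation by parts gives $\sum b_jt_j\le\eta\sum b_j$.

## B SHARP LOWER BOUND, UNIFORMLY OVER PROMPTS

Assume the hypotheses of Theorem 1(i). Since $R,L\to\infty$ and one budget is finite, $\epsilon\to0$. If $\lambda>0$, then $\log V\ge c\sqrt r$. We call $\lambda>0$, $\ell<\infty$ the *short case*. In it, $L=O(\epsilon^{-2m})=O(R^2)=o(r)$.

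### What the dictionary cannot supply

Let $\mathcal H$ be the span of $\xi$, $v$ and the columns of $U$. Fix a $1/r$-net $\mathcal N$, of size $r^{O(1)}$, of the ball of radius $r$ in $\mathcal H$.

**Lemma B.1.** *For some $\eta\to0$, the following hold with probability tending to one.*

*(a) Every token has $|U^\top k_i|^2+c_i^2<(1+\eta)R^2$ and $\big||\bar k_i|^2-1\big|\le\eta$.*

*(b) In the short case, take any ordered list of $n\le L$ distinct tokens, relabelled $1,\dots,n$. Let $\delta_j$ be the length of the projection of $\bar k_j$ on $\mathcal H+\operatorname{span}(\bar k_1,\dots,\bar k_{j-1})$. Then $\sum_{j\le n}\delta_j^2\le\eta n$.*

*(c) In the short case, take any such list, any $\rho_0\in\mathcal N$ and any $\hat\alpha_j\in r^{-2}\mathbb Z\cap[-r,r]$. Put $\rho_j=\rho_{j-1}-\hat\alpha_j\bar k_j$ and $\beta_j=\bar k_j\cdot\rho_{j-1}/|\rho_{j-1}|$, with $\beta_j=0$ if $\rho_{j-1}=0$. Then*
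$$\sum_{j\le n}(\beta_j^2+c_j^2/r)\le(1+\eta)n\epsilon^2.$$

*Proof.* Part (a) follows from chi-square tails and a union bound, using $\|\Sigma-I\|_{\rm op}\to0$, $V\to\infty$ and $\log V=o(r)$.

For (b), fix the list. Given the earlier tokens, $r\delta_j^2$ is the squared norm of a centred Gaussian of rank at most $L'=L+d+2$ and covariance at most $2I$. So $\mathbb E\exp(r\sum\delta_j^2/8)\le2^{nL'/2}$, and
$$\Pr\Big(r\sum_j\delta_j^2>8n(L'+2\log V)\Big)\le V^{-2n}.$$
Sum over the at most $V^n$ lists and over $n$. Finally, $L'+\log V=o(r)$.

For (c), fix the list, $\rho_0$ and the coefficients. There are at most $V^{n(1+o(1))}$ choices, since $\log V\ge c\sqrt r$. Given the earlier tokens, $(\sqrt r\beta_j,c_j)$ is centred Gaussian with covariance at most $(1+o(1))I_2$. For fixed $0<\delta\le1/3$, the conditional mean of $\exp\{(1-\delta)(r\beta_j^2+c_j^2)/2\}$ is therefore at most $2/\delta$. By Markov's inequality, the sum in (c) exceeds $(1+3\delta)n\epsilon^2$ with probability at most $(2/\delta)^nV^{-(1+\delta)n}$. Take the union bound and let $\delta\to0$ slowly. □

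Almost surely, in the short case, the keys in each such list are linearly independent modulo $\mathcal H$.

The rest of this appendix is deterministic. Take any sequence of dictionaries with these properties, and any real masses on at most $L$ tokens whose responses $F$ have bounded risk. Thus $\|F\|_2=O(1)$. We must bound the lower limit of the risk, so we may pass to subsequences. We also multiply $R$ and $\epsilon$ by $\sqrt{1+\eta}$, which preserves all limits. Then $y_i=U^\top k_i/R$ satisfies
$$|y_i|^2+c_i^2/R^2<1.\tag{6}$$

Let $\pi_i(Y)$ be the attention weight of token $i$ and $\pi_0(Y)$ that of the query. Define
$$p_i=\mathbb E\pi_i,\qquad\alpha_i=p_ic_i,\qquad\Psi(w)=\mathbb EF(Y+w)=\mathbb E\big[F(Y)e^{w\cdot Y-|w|^2/2}\big].$$

### Removing the denominator

**Lemma B.2.** *For $w$ in a ball of fixed radius,*
$$\Psi(w)=\mathbb E[\pi_0h_0]+\sum_i\alpha_ie^{\bar k_i\cdot w}+\mathcal E(w),$$
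*where*
$$|\mathcal E(w)|+|w\cdot\nabla\mathcal E(0)|\le C\Big(\sum_ip_i|\bar k_i\cdot w|+|\xi\cdot w|+|v\cdot w|+\frac{|w|}{\sqrt r}\Big).$$

*Proof.* Write $\pi_i=q_ie^{\bar k_i\cdot Y}/\mathsf D$, where $q_i=a_ie^{s_i}/(1+\sum_ja_je^{s_j})$. The function $\mathsf D$ is a convex combination of $e^g$ and the $e^{\bar k_j\cdot Y}$. By convexity, $\mathsf D$ and $1/\mathsf D$ are bounded in every fixed $L^p$. For a token in use, this gives $\|\pi_i\|_4\le Cq_i$ and $p_i\ge1/\mathbb E[1/\pi_i]\ge q_i/C$. Hence
$$\|\pi_i\|_4\le Cp_i.\tag{7}$$

Put $\Gamma=g(Y+w)-g(Y)=2w^\top AY+w^\top Aw+\xi\cdot w$. By (5), $\|e^\Gamma-1\|_4\le C(|\xi\cdot w|+|w|/\sqrt r)$. With $\Delta=\pi_0(e^\Gamma-1)+\sum_i\pi_i(e^{\bar k_i\cdot w}-1)$, we have exactly
$$(1+\Delta)F(Y+w)=\pi_0e^\Gamma(h_0+v\cdot w)+\sum_i\pi_ic_ie^{\bar k_i\cdot w}.$$
Take expectations. Gaussian change of measure and Hölder's inequality give $\|F(\cdot+w)\|_{4/3}\le C\|F\|_2$, so $\mathbb E|\Delta F(Y+w)|\le C\|\Delta\|_4$. Together with (7), this bounds $\mathcal E(w)$. Apply that bound at $tw$, divide by $t$ and let $t\downarrow0$ to bound the derivative. □

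### Noise that cannot be cancelled

**Lemma B.3.** *In the short case there are orthonormal vectors $e_j\perp\mathcal H$, one for each token in use, such that $\tilde\alpha_j=\mathbb E[F\phi(e_j\cdot Y)]/\kappa$ satisfies*
$$\|\alpha\|_1=O(\sqrt L),\qquad\|\tilde\alpha-\alpha\|_1=o(\sqrt L).$$

*Proof.* Order the tokens by decreasing $b_i=|\alpha_i|+\sqrt L\,p_i$. Apply Gram–Schmidt to their keys, starting from $\mathcal H$, and let $t_{ij}=\bar k_i\cdot e_j$. Then
$$t_{ij}=0\ \ (j>i),\qquad\sum_{j<i}t_{ij}^2\le\delta_i^2,\qquad|t_{ii}-1|\le\eta+\delta_i^2.$$
Lemma B.1(b) applies to every prefix of this order. By (F3) and Cauchy–Schwarz,
$$\sum b_i\delta_i^2\le\eta\sum b_i,\qquad\sum b_i\delta_i\le\sqrt\eta\sum b_i .$$
Lemma B.2 gives
$$\kappa\tilde\alpha_j=\Psi(e_j)-\Psi(0)-e_j\cdot\nabla\Psi(0)=\sum_i\alpha_i\Phi(t_{ij})+O\Big(\sum_ip_i|t_{ij}|+r^{-1/2}\Big).$$
Since $\Phi(t)=O(t^2)$ on $[-2,2]$ and $\Phi(1)=\kappa$, summing over $j$ yields
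$$\|\tilde\alpha-\alpha\|_1\le C\Big(\sum_i|\alpha_i|(\eta+\delta_i^2)+\sum_ip_i(2+\sqrt L\,\delta_i)+\frac L{\sqrt r}\Big)=o(1)\big(\|\alpha\|_1+\sqrt L\big).$$
Bessel's inequality and (F1) give $\kappa\|\tilde\alpha\|_2^2\le\|F\|_2^2$, so $\|\tilde\alpha\|_1=O(\sqrt L)$. Both claims follow. □

### The bound $\Lambda_m^\circ$, for every $m\ge1$

Let $\mu_r$ place mass $\epsilon^m\alpha_i$ at $y_i$, and put $\bar F=\mathbb E[F\mid Z]$. By (6),
$$\|\mu_r\|\le W(\mu_r)\le R\epsilon^m.\tag{8}$$
In the short case each $\phi(e_j\cdot Y)$ is centred and independent of $Z$. Lemma B.3 therefore gives
$$\|F-\bar F\|_2^2\ge\kappa\|\tilde\alpha\|_2^2\ge\frac{\kappa\|\tilde\alpha\|_1^2}L=\frac{\kappa\|\mu_r\|^2}{L\epsilon^{2m}}+o(1).\tag{9}$$
By (8) or (9), $\|\mu_r\|$ is always bounded. It tends to zero if $\lambda=0$ or $\ell=0$.

Apply Lemma B.2 at $w=Uz$, where $\bar k_i\cdot w=\epsilon y_i\cdot z$. By (2) and Taylor's formula, for each fixed $z$,
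$$\Psi(Uz)=\mathbb E[\pi_0h_0]+\sum_{k=0}^m\frac{\epsilon^{k-m}}{k!}\int(y\cdot z)^kd\mu_r+o(1).$$
Pass to a subsequence on which $\bar F$ converges weakly to some $G\in L^2(N(0,I_d))$. The left side then converges to $\mathbb EG(Z+z)$. Polynomials of bounded degree that converge pointwise also converge coefficientwise. Consequently
$$G_k=0\ \ (k>m),\qquad M(\mu_r)\to G_m,\qquad\int y^{\otimes k}d\mu_r\to0\ \ (k<m).$$
Weak lower semicontinuity of the norm gives
$$\|F-f\|_2^2\ge\sum_{k>m}|f_k|^2+|f_m-M(\mu_r)|^2+\|F-\bar F\|_2^2-o(1).\tag{10}$$

If a budget is zero, the second term tends to $|f_m|^2=\Lambda_m^\circ$. Otherwise, use (F2) to cancel the low moments of $\mu_r$ by a measure of mass $o(1)$. By (8), multiplying the result by $1-o(1)$ makes it admissible in (3). Combining (10) with (9), which is needed only if $\ell<\infty$, we obtain
$$\liminf\|F-f\|_2^2\ge\sum_{k>m}|f_k|^2+\Lambda_m^\circ(\lambda,\ell).\tag{11}$$
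This is the required lower bound for $m\ge2$.

### The sharper bound at degree one

Let $m=1$ and $\theta=|f_1|$. If one of $\theta,\lambda,\ell$ is zero, then $\Lambda_1\le\theta^2=\Lambda_1^\circ$, and (11) suffices.

It also suffices if $\ell=\infty$. The constant control with $x=2^{-1/2}$ and small $b$ has $W=(2+O(b))(\theta-\sqrt{Q(T)})$ and $\int b^2Q=O(b)$. On the other hand, $|M(\mu)|\le W(\mu)/2$. Therefore
$$\Lambda_1(\lambda,\infty)\le(\theta-\lambda/2)_+^2\le\Lambda_1^\circ(\lambda,\infty).\tag{12}$$
There remains the short case with $\theta,\ell>0$, in which $L\asymp\epsilon^{-2}$. We convert the prompt into a control.

*Step 1: the linear residual.* Gaussian integration by parts gives
$$\mathbb E[YF]=\sum_i\mathbb E[\pi_i(c_i-F)]\,\bar k_i+\mathbb E[\pi_0]\,v+\mathbb E[\pi_0(h_0-F)(\xi+2AY)].$$
The part containing $A$ has norm at most $2\|A\|_{\rm op}\|h_0-F\|_2=o(1)$.

Round $\mathbb E[\pi_i(c_i-F)]$ towards zero to $\hat\alpha_i\in r^{-2}\mathbb Z$. By (7), for a constant $C>0$,
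$$\|\hat\alpha-\alpha\|_1=O(1),\qquad|\hat\alpha_i|\le p_i\bar c_i,\quad\text{where }\bar c_i=|c_i|+C.$$
Choose $\rho_0\in\mathcal N$ within $1/r$ of $Uf_1-\mathbb E[\pi_0]v-\mathbb E[\pi_0(h_0-F)]\xi$. By (2), $|\rho_0|\ge\theta-o(1)$.

Reorder the $n$ tokens in use by decreasing $p_j$ if $\lambda<\infty$, and by decreasing $|\hat\alpha_j|$ if $\lambda=\infty$. In the first case $p_j\le1/j$ and $R=O(1/\epsilon)$. In the second, $\|\hat\alpha\|_1=O(1/\epsilon)$ by Lemma B.3. Either way,
$$|\hat\alpha_j|\le C/(\epsilon j).\tag{13}$$
Define $\rho_j$ and $\beta_j$ as in Lemma B.1(c). Put $Q_j=|\rho_j|^2$ and $t_j=\beta_j^2+\bar c_j^2/r$. Since $\bar c_j^2-c_j^2=O(R)$,
$$t_1+\dots+t_j\le(1+o(1))j\epsilon^2\quad\text{uniformly in }j.\tag{14}$$

We have $\rho_n=Uf_1-\mathbb E[YF]+o(1)$. Project $F-f$ on three mutually orthogonal spaces: the linear functions of $Y$, the span of the $\phi(e_j\cdot Y)$, and the functions of $Z$ of Hermite degree at least two. Since $G_k=0$ for $k\ge2$,
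$$\|F-f\|_2^2\ge Q_n+\kappa\|\tilde\alpha\|_2^2+\sum_{k\ge2}|f_k|^2-o(1).\tag{15}$$

*Step 2: discarding the large steps.* Fix a small $\delta>0$ and put $j_0=\min\{n,\lceil\delta L\rceil\}$. Whatever the coefficient, $Q_j\ge Q_{j-1}(1-\beta_j^2/|\bar k_j|^2)$. So (14) gives $Q_{j_0}\ge(1-2\delta\ell)\theta^2$ for large $r$.

Let $j_1$ be the first $j\ge j_0$ with $Q_j\le\delta$, or $n$ if there is none. For $j_0<j\le j_1$, (13) shows that $\hat\alpha_j$ and $u_j=\hat\alpha_j/\sqrt{Q_{j-1}}$ are $O_\delta(\epsilon)$. Thus
$$\log(Q_j/Q_{j-1})=u_j^2-2u_j\beta_j+O(u_j^4+u_j^2\beta_j^2+\eta u_j^2).\tag{16}$$
By (14), the errors sum to $o(1)$.

*Step 3: changing time.* To each $j\in(j_0,j_1]$ with $u_j\ne0$, in order, assign an interval of length $t_j$ on which
$$b=|u_j|/\sqrt{t_j},\qquad x=\operatorname{sign}(u_j)\beta_j/\sqrt{t_j}.$$
On that interval $\int(b^2-2bx)=u_j^2-2u_j\beta_j$ and $\sqrt{1-x^2}=\bar c_j/\sqrt{rt_j}$. By (16), the residual of this control satisfies there
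$$Q(t)=(1+o(1))\,\theta^2Q_{j-1}/Q_{j_0}\le(1+O(\delta))Q_{j-1}.$$
It follows that $T\le\ell+o(1)$ and $Q(T)\le(1+O(\delta))(Q_n+\delta)$. Moreover,
$$\int b^2Q\le(1+O(\delta))\sum_{j>j_0}\hat\alpha_j^2\le(1+O(\delta))\|\tilde\alpha\|_2^2+o(1).$$
The last step uses $\hat\alpha_j^2\le\tilde\alpha_j^2+2|\hat\alpha_j||\hat\alpha_j-\tilde\alpha_j|$, (13) and Lemma B.3.

If $\lambda<\infty$, the $p_j$ decrease. So (14) and (F3) bound the load:
$$W\le(1+O(\delta))\sqrt r\sum_jt_j\frac{|\hat\alpha_j|}{\bar c_j}\le(1+O(\delta))\sqrt r\sum_jp_jt_j\le(1+O(\delta))\lambda .$$

Stop the control when the time reaches $\ell$ or the load reaches $\lambda$, if either occurs. Because $(\log Q)'\ge-1$ and $(\sqrt Q)'\ge-b\sqrt Q$, stopping raises the final residual by at most $O(\delta)+o(1)$. The stopped control is admissible in (4), so
$$\Lambda_1\le Q_n+\kappa\|\tilde\alpha\|_2^2+O(\delta)+o(1).$$
Insert this in (15) and let $\delta\downarrow0$. The lower bound of Theorem 1 is proved. □

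## C ATTAINMENT BY SHORT LEGAL PROMPTS

### Selecting tokens one at a time

**Lemma C.1.** *Let $\epsilon\to0$, $\log V\ge c\sqrt r$, $n\to\infty$ and $n=o(r)$. For $j\le n$, fix $y_j\in\mathbb R^d$, $|\tau_j|\le n^{-1/3}$, $\alpha_j=O(n^{-1/2})$ and probability weights $q_j\asymp1/n$. Suppose that for a fixed $\delta>0$,*
$$|y_j|^2+\frac{\tau_j^2}{\epsilon^2}+\frac{\alpha_j^2}{q_j^2R^2}\le1-\delta.\tag{17}$$
*Let the unit vectors $\psi_j\perp Uy_j$ be given by measurable rules in terms of $\omega_1,\dots,\omega_{j-1}$. With probability tending to one, there are a legal prompt of length $n$, with response $F$, and unit vectors*
$$\omega_j=\tau_j\psi_j+\sqrt{1-\tau_j^2}\,\chi_j,\qquad\chi_j\perp\psi_j,\quad U^\top\chi_j=0,$$
*with the following properties.*

*(a) For every $I\subseteq\{1,\dots,n\}$, the sum $\zeta_I=\sum_{j\in I}\alpha_j\phi(\omega_j\cdot Y)$ has $\|\zeta_I\|_2^2=\kappa\sum_{j\in I}\alpha_j^2+o(1)$ and $\|\zeta_I\|_4=O(1)$.*

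*(b) If $N=\sum_j\alpha_je^{\epsilon y_j\cdot Z+\omega_j\cdot Y-1/2}$ is bounded in $L^4$, then $\|F-N\|_2\to0$.*

*Proof. Selection.* Split the vocabulary into $n$ disjoint sections of $\lfloor V/n\rfloor$ tokens. At step $j$, let $H$ be the span of $\psi_j$ and the columns of $U$. By Markov's inequality, at least half of the unit sphere of $H^\perp$ satisfies
$$\sum_{i<j}(\chi\cdot\omega_i)^2\le4n/r.\tag{18}$$
Let $S$ be the set of marks meeting two conditions:

- The component in $H\times\mathbb R^2$ is within $1/(2r)$ of $(RUy_j+\sqrt r\tau_j\psi_j,\ \log(nq_j),\ \alpha_j/q_j)$.
- The component in $H^\perp$ has direction $\chi$ satisfying (18) and length within $1/(2r)$ of $\sqrt{r(1-\tau_j^2)}$.

Under $N(0,I)$ these conditions are independent. By (17), the first has probability at least $r^{-C}V^{-1+\delta}$. Expanding the logarithm of the chi density around its mode shows that the second has probability at least $cr^{-1}e^{-Cr\tau_j^4}$. This is $V^{-o(1)}$, since $r\tau_j^4\le R^2\epsilon^2$. Hence $\Pr_I(S)\ge V^{-1+\delta/2}$.

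To pass to $N(0,\Sigma)$, let $\sigma_i$ be the eigenvalues of $\Sigma$. By (5), $\max|\sigma_i-1|\to0$ and $\sum(\sigma_i-1)^2=O(1)$. For fixed $p>1$, the likelihood ratio $\mathcal L=d\Pr_I/d\Pr_\Sigma$ therefore has
$$\mathbb E_\Sigma\mathcal L^p=\prod_i\sigma_i^{p/2}\big(1+p(\sigma_i-1)\big)^{-1/2}=O_p(1).$$
Hölder's inequality with $p$ large gives $\Pr_\Sigma(S)\ge V^{-1+\delta/4}$.

Section $j$ is independent of the earlier choices, so it misses $S$ with probability at most $\exp(-V^{\delta/4}/(2n))$. Take its first token in $S$ with count one, and let $\chi_j$ be the corresponding direction. All $n$ steps succeed with probability tending to one. All embeddings are legal except with probability at most $Ve^{-r^2/2}\to0$.

*Part (a).* We claim that
$$\sum_{i<j}(\omega_i\cdot\omega_j)^2\le\eta':=2n^{-2/3}(1+\sqrt{2n})+8n/r,$$
where $\eta'\to0$. Suppose this holds before step $j$, and that $\eta'\le1$. The Gram matrix of the earlier vectors is then within $\sqrt{2n}$ of the identity in Frobenius norm. So $\sum_{i<j}(\omega_i\cdot\psi_j)^2\le1+\sqrt{2n}$, and (18) completes the induction.

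By (F1), $\|\zeta_I\|_2^2=\sum_{i,j\in I}\alpha_i\alpha_j\Phi(\omega_i\cdot\omega_j)$. The off-diagonal terms total $O(\eta')$. Gaussian hypercontractivity (Nelson, 1973) states that $\|G\|_4^2\le\sum_k3^k\|G^{(k)}\|_2^2$, where $G^{(k)}$ is the degree-$k$ Hermite component of $G$. It gives
$$\|\zeta_I\|_4^2\le\sum_{i,j\in I}\alpha_i\alpha_j\Phi(3\omega_i\cdot\omega_j)=O(1).$$

*Part (b).* Each selected mark is within $1/r$ of an ideal mark with logit $\log(nq_j)+\epsilon y_j\cdot Z+\omega_j\cdot Y$ and value $\alpha_j/q_j$. Interpolate linearly between the actual and ideal marks. The derivative of the response along this path is at most
$$r^{-1}\big[1+2(R+1+|h_0|)(1+|Y|/\sqrt r)\big],$$
which tends to zero in $L^2$. The ideal response is
$$\tilde F=\frac{N+\varsigma h_0}{\mathsf D+\varsigma},\qquad\mathsf D=\sum_jq_je^{\epsilon y_j\cdot Z+\omega_j\cdot Y-1/2},\qquad\varsigma=\frac{e^{g-1/2}}n .$$
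The sum $\sum_jq_je^{\omega_j\cdot Y-1/2}$ has mean one and variance $O(1/n+\sqrt{\eta'})$. It is within a factor $e^{\epsilon|Z|}$ of $\mathsf D$. Hence $\mathsf D\to1$, $\varsigma\to0$ and $\tilde F-N\to0$ in probability over $Y$.

By convexity, $1/\mathsf D$ is bounded in every $L^p$. So $|\tilde F|\le|N|/\mathsf D+|h_0|$ is bounded in $L^3$, and the convergence holds in $L^2$. □

In the next two constructions we assume only that $\epsilon\to0$, $R\epsilon^m\to\lambda>0$ and $L\epsilon^{2m}\to\ell>0$. Both limits may be infinite. Each construction uses $n\asymp\epsilon^{-2m}=O(R^2)=o(r)$ tokens. We write $\zeta=\zeta_{\{1,\dots,n\}}$.

### Degrees $m\ge2$

Take $\mu$ admissible in (3). Let $\mu_{\mathcal G}\in\mathcal M_m$ be the product of $m$-th finite differences on $\mathcal G$. Replace $\mu$ by $(1-t)\mu+t^2\mu_{\mathcal G}$ with $t$ small. At arbitrarily small cost, we then have $W(\mu)<\lambda$ and $\mathcal G\subseteq\operatorname{supp}\mu$.

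Let $P$ be the polynomial with Hermite coefficients $f_0,\dots,f_{m-1},M(\mu)$, and let $P_k$ be its homogeneous parts. Then $P_m(z)=\int(y\cdot z)^md\mu/m!$. For $k<m$, (F2) gives a measure $\nu_k$ on $\mathcal G$ with vanishing moments below degree $k$ and $\int(y\cdot z)^kd\nu_k/k!=P_k(z)$.

Fix $0<\ell'<\ell$. For each atom $y$ of $\mu$, set
$$C_y=\epsilon^{-m}\mu(y)+\sum_{k<m}\epsilon^{-k}\nu_k(y),\qquad n_y=\Big\lfloor\frac{\ell'\epsilon^{-2m}|\mu(y)|}{\|\mu\|}\Big\rfloor .$$
Taylor's formula gives $\sum_yC_ye^{\epsilon y\cdot Z}\to P(Z)$ in $L^4$.

Form a group $I_y$ of $n_y$ indices for each atom. The total $n$ is at most $L$ for large $r$. For $j\in I_y$, choose
$$y_j=y,\qquad\alpha_j=C_y/n_y,\qquad q_j\propto\frac{|\alpha_j|}{\sqrt{1-|y|^2}},\qquad\tau_j=-n^{-1/3}.$$
Then $\sum\alpha_j^2\to\|\mu\|^2/\ell'$ and
$$\frac{|\alpha_j|}{q_jR}=\sqrt{1-|y|^2}\ \frac{W(\mu)+o(1)}{R\epsilon^m}.$$
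Also $|\tau_j|\asymp\epsilon^{2m/3}=o(\epsilon)$, because $m\ge2$. So (17) holds.

Let $\psi_j$ be the direction of the sum $S$ of the earlier $\omega_i$ in the same group. If $S=0$, use a fixed unit vector orthogonal to the columns of $U$. Inductively, $U^\top\omega_j=0$ for all $j$, and
$$|S+\omega_j|^2=|S|^2-2n^{-1/3}|S|+1 .$$
The norm cannot increase once it is at least $n^{1/3}/2$. So each complete group sum $S_y$ has norm at most $n^{1/3}/2+1$, and $|C_yS_y/n_y|=O(n^{-1/6})$. Since each $\zeta_{I_y}$ is independent of $Z$,
$$N=\sum_ye^{\epsilon y\cdot Z}\Big(C_y+\frac{C_y}{n_y}S_y\cdot Y+\zeta_{I_y}\Big)=P(Z)+\zeta+o_{L^4}(1).$$
By Lemma C.1, the risk tends to
$$\sum_{k>m}|f_k|^2+|f_m-M(\mu)|^2+\kappa\|\mu\|^2/\ell'.$$
Let $\ell'\uparrow\ell$ and optimize over $\mu$.

### Degree one

Let $f_1\ne0$. In (4) it suffices to consider controls with $0<T<\ell$ and $W<\lambda$, by continuity in $T$. Put $n=\lfloor T/\epsilon^2\rfloor$, $b_j=b(j\epsilon^2)$ and $x_j=x(j\epsilon^2)$. Define
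$$Q_j=|f_1|^2\prod_{i\le j}\big(1+\epsilon^2(b_i^2-2b_ix_i)\big),\qquad|\alpha_j|=\epsilon b_j\sqrt{Q_{j-1}}\asymp\epsilon .$$
Convergence of Riemann sums gives
$$Q_n\to Q(T),\qquad\sum\alpha_j^2\to\int b^2Q,\qquad\epsilon\sum\frac{|\alpha_j|}{\sqrt{1-x_j^2}}\to W.$$
Choose each sign so that the partial sum of the $\alpha_j$ moves towards $f_0$. Since $\sum|\alpha_j|\to\infty$, we end with $\sum\alpha_j=f_0+O(\epsilon)$.

Put $\rho_j=Uf_1-\sum_{i\le j}\alpha_i\omega_i$. Apply Lemma C.1 with
$$y_j=0,\qquad\tau_j=\operatorname{sign}(\alpha_j)\,\epsilon x_j,\qquad q_j\propto\frac{|\alpha_j|}{\sqrt{1-x_j^2}},\qquad\psi_j=\frac{\rho_{j-1}}{|\rho_{j-1}|}.$$
Condition (17) follows from $W<\lambda$. By induction $|\rho_j|^2=Q_j>0$, and
$$N=f_0+O(\epsilon)+f_1\cdot Z-\rho_n\cdot Y+\zeta .$$
The noise $\zeta$ is orthogonal to affine functions. Since $|U^\top\omega_j|\le\epsilon$, it is also asymptotically orthogonal to the target:
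$$\|\mathbb E[\zeta\mid Z]\|_2\le\sum_j|\alpha_j|\,\Phi(|U^\top\omega_j|^2)^{1/2}=O(\epsilon).$$
The risk therefore tends to $\sum_{k\ge2}|f_k|^2+Q(T)+\kappa\int b^2Q$.

### Zero budgets and part (ii)

Suppose $m=1$ and one of $f_1,\lambda,\ell$ is zero. Fix $\delta>0$. Since $V\to\infty$, with probability tending to one some legal token has $|c_i-f_0|\le\delta$, $s_i\ge0$ and $|\bar k_i|\le2$. Repeat it $\min\{L,r\}$ times. Then $F-c_i=\pi_0(h_0-c_i)\to0$ in $L^2$. Letting $\delta\downarrow0$ gives the required risk $\sum_{k\ge1}|f_k|^2$.

Next, $\Lambda_m(\infty,\infty)=0$ for all $m$, by (F2) and (12). If $m\ge2$ and a budget is zero, the hypothesis of (i) makes both budgets infinite at degree $m-1$. The construction for that degree attains $\sum_{k\ge m}|f_k|^2$, as required.

For (ii), fix $m\ge2$ and put $\epsilon'=\min\{\epsilon,\ \min\{L,r\}^{-1/(4m+4)}\}$. Use only the first $\lceil e^{r\epsilon'^2/2}\rceil$ tokens. Then $\epsilon'\to0$ and both budgets at degree $m$ are infinite. So $\mathcal R^*\le\sum_{k>m}|f_k|^2+o_{\Pr}(1)$, and we let $m\to\infty$.

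The lower bounds allowed real masses and the upper bounds used legal prompts. This completes the proof of Theorem 1, including its last sentence. □

## D PROOFS FOR SECTION 3.2

By (11), (12) and Theorem 1, $\Lambda_1(\lambda,\infty)=\Lambda_1^\circ(\lambda,\infty)$. If $\log V\sim s\,r^{m/(m+1)}$, then
$$\lambda=(2s)^{(m+1)/2},\qquad L\epsilon^{2m}\sim\lambda^2L/(2\log V).\tag{19}$$

**Corollary 2.** The Chebyshev polynomial $\mathsf U_m$ of the second kind has leading coefficient $2^m$, and $\sqrt{1-y^2}\,|\mathsf U_m(y)|\le1$ on $[-1,1]$. So for $\mu\in\mathcal M_m$,
$$\Big|\int y^md\mu\Big|=2^{-m}\Big|\int\mathsf U_m\,d\mu\Big|\le2^{-m}W(\mu).$$
At $y_j=\cos\frac{(2j+1)\pi}{2m+2}$, for $0\le j\le m$, we have $\sqrt{1-y_j^2}\,\mathsf U_m(y_j)=(-1)^j$. The divided-difference measure on these nodes lies in $\mathcal M_m$ and has signs $(-1)^j$, so it gives equality. Thus $M(\mu)$ ranges over the interval $|M|\le\lambda2^{-m}/\sqrt{m!}$. With (19), this proves (a).

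For (b), use the polynomial of the first kind, which has leading coefficient $2^{m-1}$ and is bounded by one on $[-1,1]$. It gives $\|\mu\|\ge2^{m-1}\sqrt{m!}\,|M(\mu)|$. Divided differences on the nodes $t\cos(j\pi/m)$ approach equality as $t\uparrow1$. Minimizing $(f_m-M)^2+\kappa4^{m-1}m!\,M^2/\ell$ over $M$ gives the formula. □

**Corollary 3.** We have $\min\{R^2,L\}\epsilon^{2k}=r^{\min\{u,w\}-k(1-u)+o(1)}$. So Theorem 1(i) applies with $m=\lceil k_*\rceil$ and a zero budget, along any subsequence on which the other budget converges.

For $L=\infty$, the hypothesis of (ii) is equivalent to $\log V\ge r^{1-o(1)}$. If it fails, (i) applies along a subsequence. The limit there is positive for a non-polynomial target. □

**Proposition 4.** Sufficiency follows from (19). For necessity, pass to a subsequence on which $L/\log V$ is bounded. Enlarging $L$ only lowers the optimum, so we may assume $0<\ell<\infty$.

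A small multiple of a measure in $\mathcal M_m$ with $M(\mu)=f_m$ shows that $\Lambda_m^\circ(\lambda,\infty)<|f_m|^2$. Hence, for some $c>0$, measures with $\|\mu\|\le c$ cost at least $\Lambda_m^\circ(\lambda,\infty)+c$ in (3). All other admissible measures cost at least $\Lambda_m^\circ(\lambda,\infty)+\kappa c^2/\ell$. Therefore $\Lambda_m^\circ(\lambda,\ell)>\Lambda_m^\circ(\lambda,\infty)$, and (11) finishes the proof. □
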